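\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cPH}{\mathcal{PH}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Semidefinite Formulations of Size $o(n\log n)$\\ for Vector Permutation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex relaxations of problems over permutation vectors need a compact
description of the permutahedron. Goemans obtained one with
$\Theta(n\log n)$ linear inequalities from sorting networks and proved that
no linear formulation is asymptotically smaller. Lim and Wright brought this
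formulation into convex optimization, and $O(n\log n)$ has remained the best
known size even when semidefinite constraints are allowed. We show that the
permutahedron has an exact semidefinite formulation of size
$O(n\log n/\log\log n)$. The construction runs only enough comparators to
sort approximately, and replaces the rest of the network by quadratic forms
built from Ruzsa--Szemer\'edi graphs. The same forms give size $O(n)$ if an
error of $n^{\epsilon}$ in each coordinate is tolerated, for any fixed
$\epsilon>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

To relax an optimization problem over the orderings of $n$ objects, one can
encode each ordering as a permutation of $(1,2,\dotsc,n)$ and pass to the
convex hull of these vectors, the permutahedron. This polytope has $2^n-2$
facets, so it is handed to a solver as the projection of a simpler set. The
Birkhoff polytope is such a set, with $n^2$ facets. Goemans \cite{Goemans}
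showed that every sorting network gives another, with two inequalities per
comparator. The network of Ajtai, Koml\'os and Szemer\'edi \cite{AKS} then
yields $O(n\log n)$ inequalities, and Goemans proved by counting faces that
$\log_2(n!)$ are necessary. Lim and Wright \cite{LimWright} used this
construction to shrink the convex relaxation of the 2-SUM problem from size
$\Theta(n^2)$ to size $\Theta(n\log n)$.

A convex relaxation need not be described by linear inequalities, and the
face count does not apply to semidefinite formulations. The size of such a
formulation is the order of its positive semidefinite (PSD) matrix, so that
linear formulations are the diagonal case. Semidefinite formulations are
known to be asymptotically smaller than linear ones for some polytopes, such
as certain cyclic polytopes \cite{FSP}, but for the permutahedron the
question has been open. The dimension bound of Gouveia, Robinson and Thomas
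\cite{GRT} shows that size $n$ is necessary. Bhardwaj \cite{Bhardwaj}
recently raised this to $n+\log_3 n-O(1)$, and proved that $\Theta(n\log n)$
is optimal if the matrices representing the vertices have bounded rank. That
paper records $O(n\log n)$ as the best unrestricted upper bound. We improve
it to $O(n\log n/\log\log n)$; see Table~\ref{tbl:comparison}.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|}
\hline Formulation & Constraints & Size\\
\hline Facet description & linear & $2^n-2$\\
\hline Birkhoff & linear & $n^2$\\
\hline Sorting network \cite{Goemans,LimWright} & linear & $\Theta(n\log n)$\\
\hline Theorem~\ref{thm:main} & semidefinite & $O(n\log n/\log\log n)$\\
\hline
\end{tabular}
\caption{Exact formulations of the permutahedron. The third row is optimal
among linear formulations.}
\label{tbl:comparison}
\end{table}

The saving comes from representing many permutahedra at once. We show that a
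problem on $m$ coordinates needs only $O(m\sqrt{\log m})$ rows and columns
of the PSD matrix for itself, together with $m^{1+o(1)}$ that it can share
with any number of other problems. It therefore suffices to cut the original
problem into $n^{o(1)}$ pieces. A short comparator network does this for all
but a small fraction of the coordinates, and a compressed sensing argument
takes care of the misplaced ones.

Section~\ref{sec:prelim} fixes notation, states the main theorem and reduces
it to a matrix factorization. Section~\ref{sec:formulation} presents the
ingredients of the formulation and assembles them, and
Section~\ref{sec:conclusions} discusses what remains open.
Appendix~\ref{app:proofs} proves three short lemmas.
Appendix~\ref{app:threshold} contains the main construction.

\section{Permutahedron, Semidefinite Lifts, and Sorting Networks}
\label{sec:prelim}

We write $[n]=\{1,\dotsc,n\}$, $\bI_m=\{0,\dotsc,m-1\}$ and $a_+=\max(a,0)$.
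The number of ones in a binary vector $y$ is $|y|$, and $e_i$ denotes a
standard basis vector. Logarithms have base two. Norms are Euclidean for
vectors, and operator norms for linear maps and quadratic forms.

\begin{definition}
The \emph{permutahedron} $\cPH^n$ is the convex hull of the permutations of
$(1,\dotsc,n)$. By Rado's theorem \cite{Rado}, it consists of the
$x\in\bR^n$ with $\sum_i x_i=\binom{n+1}{2}$ and
\[
S(y,x):=\ip{x}{y}-\binom{|y|+1}{2}\ge0
\quad\text{for all nonzero }y\in\{0,1\}^n.
\]
\end{definition}

\begin{definition}
A \emph{semidefinite lift of size $r$} of a polytope expresses it as an
affine image of the intersection of an affine space with the cone of real
$r\times r$ PSD matrices.
\end{definition}

\begin{theorem}\label{thm:main}
The permutahedron $\cPH^n$ has a semidefinite lift of size
$O(n\log n/\log\log n)$.
\end{theorem}

A linear inequality adds one to the size of a lift. The feasible set of the
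relaxation in \cite{LimWright} with $k$ side constraints therefore has a lift
of size $k+O(n\log n/\log\log n)$.

The \emph{PSD rank} of a nonnegative matrix $M$ is the least $r$ such that
$M(y,x)=\operatorname{Trace}(A_yB_x)$ for some $r\times r$ PSD matrices
$A_y$ and $B_x$. It is subadditive, and it does not increase when rows or
columns are deleted or repeated. A \emph{simple term} is a nonnegative
function of the row times a nonnegative function of the column, which we call
its \emph{coefficient}. A simple term has PSD rank at most one.

We regard $S$ as a matrix whose columns are the permutations $x$. It is
enough to bound its PSD rank \cite{FMPTW,GPT}. Indeed, given a factorization,
consider the pairs $(x,B)$ with $B\succeq0$, $\sum_i x_i=\binom{n+1}{2}$ and
$S(y,x)=\operatorname{Trace}(A_yB)$ for all $y$. This convex set projects onto
$\cPH^n$, and the equations with $|y|=1$ make $x$ an affine function of $B$.

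Think of $n$ wires, where wire $w$ carries a \emph{value} $x_w$ and a
\emph{bit} $y_w$. The \emph{cost} of a value $a$ and a bit $b$ at threshold
$t$ is
\[
\phi_t(a,b)=(a-t)_+\,b+(t-a)_+(1-b)=(a-t)\,b+(t-a)_+ .
\]
For a permutation $x$, the second expression gives
\begin{equation}\label{eqn:slack}
S(y,x)=\sum_{w=1}^n\phi_t(x_w,y_w),\qquad t=|y|.
\end{equation}
We use two operations that lower the total cost by simple terms. A
\emph{comparator} replaces $(a,b)$ and $(a',b')$ by
$(\min(a,a'),\max(b,b'))$ and $(\max(a,a'),\min(b,b'))$. The cost drops by
\begin{equation}\label{eqn:comparator}
(a-a')_+\,b(1-b')+(a'-a)_+\,b'(1-b).
\end{equation}
Summing \eqref{eqn:comparator} over a sorting network is the factorization
form of Goemans' theorem; see \cite{FRT,Szusterman}. \emph{Clipping} a wire
from above at a level $\theta\ge t$ replaces $a$ by $\min(a,\theta)$, and
the cost drops by $(a-\theta)_+\,b$. Clipping from below at $\theta\le t$ is
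symmetric, because $\phi_t(a,b)=\phi_{-t}(-a,1-b)$. Under these operations
the values and the bits evolve independently of each other.

\section{A Compact Semidefinite Lift via Approximate Sorting}
\label{sec:formulation}

\subsection{Sharing Dimensions Between Factorizations}

\begin{definition}
A \emph{split factorization of type $(\ell,s)$} of a matrix $M$ is an
identity
\[
M(y,x)=\|h(y)-V_x\,z(y)\|^2+W_x(z(y)),
\]
where $z(y)\in\bR^{\ell}$, $h(y)\in\bR^{s}$, $V_x$ is a linear map and $W_x$
is a PSD quadratic form.
\end{definition}

The part that is quadratic in $h$ does not depend on the column. As a
result, the dimension $s$ is paid only once in a sum.

\begin{lemma}\label{lem:sharing}
A sum of $G$ matrices, each with a split factorization of type $(\ell,s)$,
has PSD rank at most $G\ell+s$.
\end{lemma}

We apply this to the \emph{threshold matrix} $T_m$. Its rows are the pairs
$(y,t)\in\{0,1\}^m\times\bI_m$, its columns are the vectors $x\in\bI_m^m$,
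and its entries are $\sum_{a=1}^m\phi_t(x_a,y_a)$. Sums over fewer than $m$
wires are covered as well, since $\phi_t(0,1)=0$. The next result is the
core of the paper.

\begin{proposition}\label{prop:threshold}
The matrix $T_m$ has split factorizations of the following types:
\begin{enumerate}
\item[(i)] $\bigl(O(m\sqrt{\log m}),\ m^{1+O(1/\log\log m)}\bigr)$;
\item[(ii)] $\bigl(O_\epsilon(m),\ O_\epsilon(m^{1+\epsilon})\bigr)$, for
every fixed $\epsilon>0$.
\end{enumerate}
\end{proposition}

\subsection{Approximate Sorting and Sparse Exceptions}

To cut the problem into pieces, we first move most values close to their
sorted positions. Sorting approximately and then dealing with the few
misplaced values is the strategy of \cite{AKS}.

\begin{lemma}\label{lem:approx}
Let $B$ be a sufficiently large integer that divides $n$. There is a network
of $O(n\log B)$ comparators, with its output wires labeled by $[n]$, whose
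output $x$ on every input permutation satisfies
$\sum_w|x_w-w|\le3n^2B^{-1/3}$.
\end{lemma}

The misplaced values will be collected by complete sorting networks. These
produce far too many simple terms, but almost all of the coefficients will be
known in advance. Such a sum can be compressed.

\begin{lemma}\label{lem:sparse}
Let $2\le\kappa\le n$ and $\nu\ge1$ be integers, and let $M$ be a sum of at
most $\kappa n$ simple terms. Suppose that each term has a positive
\emph{default}, that its coefficient never exceeds $\kappa$ times the
default, and that in every column at most $\nu$ coefficients differ from
their defaults. Then $M$ has PSD rank at most $2n+O(\kappa^4\nu\log n)$.
\end{lemma}

\subsection{Assembling the Lift}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The matrix $S$ for $n$ is a submatrix of the one for any larger $n$, so we
may take $n$ to be a large power of two. Let $G$ be the least power of two
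above $n^{c/\log\log n}$, and put $L=n/G$ and $B=G^{36}$. We fix the constant
$c$ so large that Proposition~\ref{prop:threshold}(i) gives $T_{9L}$ a split
factorization of type $(O(L\sqrt{\log n}),n)$. Note that $G$ grows faster
than every power of $\log n$, and that $B$ divides $n$. We start from
\eqref{eqn:slack} and remove the cost in three steps.

\paragraph{Step 1: Sorting Approximately.}
Apply the network of Lemma~\ref{lem:approx}. By \eqref{eqn:comparator}, this
removes $O(n\log B)=O(n\log n/\log\log n)$ simple terms. From now on $x$ and
$y$ denote the outputs. Call wire $w$ \emph{stray} if $|x_w-w|>L$. There are
at most $\nu_0=3nG^{-11}\le L$ stray wires.

\paragraph{Step 2: Discarding Distant Wires.}
Divide $(0,n]$ into $G$ \emph{windows} $(\alpha,\beta]$ of length $L$. For
each window we describe operations to be used in the rows whose threshold $t$
lies in that window. The resulting terms are taken to be zero in all other
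rows. Their coefficients depend only on the column and the window.

Fix a window, and call the wires $w>\beta+3L$ \emph{upper}. By \cite{AKS}
they can be sorted by a network with $\Delta=O(\log n)$ layers of disjoint
comparators. We use the same $\Delta$ for all windows, allowing empty layers.
Put $\beta_i=\beta+L-iL/\Delta$ for $0\le i\le\Delta$, and treat the upper
wires as follows.
\begin{enumerate}
\item[(a)] Clip wire $w$ from above at $w-L$. The coefficient $(x_w-w+L)_+$
does not depend on the window, so the terms of all windows combine into at
most $n$ simple terms.

\item[(b)] Clip every wire at $\beta_0$. Unless $w$ is stray, the coefficient
is $w-L-\beta_0\ge L$, which we take as its default, and the wire now carries
$\beta_0$.

\item[(c)] For $i=1,\dotsc,\Delta$, clip every wire at $\beta_i$ and then
apply layer $i$. Suppose that a comparator receives $(a,b)$ and $(a',b')$,
whose values have just been lowered by $\delta$ and $\delta'$. We write the
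drop in cost on its two wires as three simple terms,
\[
\bigl(\delta+(a-a')_+\bigr)\,b(1-b')+\bigl(\delta'+(a'-a)_+\bigr)\,b'(1-b)
+(\delta+\delta')\,bb',
\]
with defaults $L/\Delta$, $L/\Delta$ and $2L/\Delta$. A wire that meets no
comparator gives the term $\delta b$, with default $L/\Delta$. A coefficient
equals its default if the wires involved carried $\beta_{i-1}$ at the start
of round $i$, and all but at most $\nu_0$ wires do.

\item[(d)] The values are now sorted and at most $\beta$, and at most
$\nu_0\le L$ of them are below $\beta$. Keep the first $L$ wires (or all, if
there are fewer) and discard the others. A discarded wire carries $\beta$ and
costs $\beta-t$ times its bit. The discarded cost thus depends only on the
row, and is a single simple term.
\end{enumerate}
The wires $w\le\alpha-3L$ are treated symmetrically.

Over all windows, (b) and (c) produce $O(Gn\Delta)\le G^2n$ terms. Every
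coefficient is at most $2n$, hence at most $2G\Delta\le G^2$ times its
default. In each column, $O(G\nu_0\Delta)\le nG^{-9}$ coefficients differ
from their defaults. By Lemma~\ref{lem:sparse} with $\kappa=G^2$, the sum of
these terms has PSD rank at most $2n+O(nG^{-1}\log n)=O(n)$.

\paragraph{Step 3: Factorizing the Windows.}
At most $9L$ wires remain for each window. Clip them from above at $\beta$
and from below at $\alpha$, which removes at most $18n$ simple terms in all.
After subtracting $\alpha$, the values and the threshold are integers in
$[0,L]$. The remaining cost for one window is therefore obtained from
$T_{9L}$ by deleting and repeating rows and columns and adding zero rows. It
has a split factorization of type $(O(L\sqrt{\log n}),n)$, where we take
$z=0$ and $h=0$ in the zero rows. By Lemma~\ref{lem:sharing}, the sum over
the $G$ windows has PSD rank $O(n\sqrt{\log n})$.

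\medskip
Adding the three steps, $S$ has PSD rank $O(n\log n/\log\log n)$.
\end{proof}

\subsection{Linear Size at a Coarser Resolution}

If the values are rounded, no comparators are needed.

\begin{corollary}\label{cor:linear}
Fix $0<\epsilon<1$, and let $\sigma=\lceil n^\epsilon\rceil$ and
$v_i=\sigma\lceil i/\sigma\rceil$ for $i\in[n]$. The convex hull of the
permutations of $v$ has a semidefinite lift of size $O_\epsilon(n)$. Its
Hausdorff distance from $\cPH^n$ in the $\ell_\infty$ norm is less than
$n^\epsilon$.
\end{corollary}

\begin{proof}
The distance bound holds because $|v_i-i|\le\sigma-1$. By \cite{Rado}, the
polytope is described by $\sum_i x_i=\sum_i v_i$ and the inequalities
$\ip{x}{y}\ge v_1+\dotsb+v_{|y|}$. As in \eqref{eqn:slack}, the slack at a
vertex $x$ is $\sum_w\phi_t(x_w,y_w)$ with $t=v_{|y|}$. Divide the wires into
at most $\sigma$ groups of size at most $m=\lceil n/\sigma\rceil$. After
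shifting and scaling the values, each group contributes entries of $T_m$.
Proposition~\ref{prop:threshold}(ii) and Lemma~\ref{lem:sharing} bound the
PSD rank of the slack matrix by
$O_\epsilon(\sigma m+m^{1+\epsilon})=O_\epsilon(n)$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

Sorting networks give asymptotically optimal linear formulations of the
permutahedron, and we have shown that semidefinite formulations can be smaller
by an unbounded factor. The result is asymptotic. Its constants are very
large, several ingredients are chosen at random, and a PSD matrix of order
$r$ has $\Theta(r^2)$ entries, so we claim no computational advantage over
the formulation tested in \cite{LimWright}.

A gap remains between Theorem~\ref{thm:main} and the linear lower bound. Only
the approximate sorting in Step~1 costs more than $O(n\sqrt{\log n})$, which
makes it the natural place to look for an improvement. Goemans' construction
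also applies to the permutations of an arbitrary vector, whereas our proof
uses equally spaced values. We do not know whether size $o(n\log n)$ can be
achieved for every vector.

\appendix

\section{Proofs for Section~\ref{sec:formulation}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sharing}}
\begin{proof}
Let the $i$th factorization consist of $z_i(y)$, $h_i(y)$, $V_{i,x}$ and
$W_{i,x}$. Let $B_x$ be the matrix of the PSD form
\[
(z_1,\dotsc,z_G,h)\mapsto
\Bigl\|h-\sum_iV_{i,x}z_i\Bigr\|^2+\sum_iW_{i,x}(z_i)
\]
on $\bR^{G\ell+s}$. Its value at $\psi_i=(e_i\otimes z_i(y),h_i(y))$ is the
$(y,x)$ entry of the $i$th matrix. Take $A_y=\sum_i\psi_i\psi_i^T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:approx}}
\begin{proof}
Put $N=n/B$. Sort $N$ disjoint blocks of $B$ wires using \cite{AKS}, regroup
the wires into $N$ new blocks by a uniformly random permutation, and sort the
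new blocks. The $i$th smallest output of new block $j\in[N]$ gets the label
$(i-1)N+j$.

After the first round, the set $T$ of wires with value at most $k$ is a union
of initial segments of blocks. Over all inputs and all $k$, there are at most
$(B+1)^N$ such sets. Fix one, let $k_j$ be the number of its wires in new
block $j$, and put $Z=\sum_j|k_j-k/N|$. Each $k_j$ is hypergeometric with
mean $k/N$ and variance at most $B$, so
$\mathbb{E}Z\le N\sqrt B\le nB^{-1/3}$. A transposition changes $Z$ by at
most $2$. Hence the martingale that exposes the random permutation one entry
at a time has differences at most $2$, and Azuma's inequality gives
\[
\Pr[Z>2nB^{-1/3}]\le\exp(-nB^{-2/3}/8)<(B+1)^{-N}
\]
for large $B$. We can thus fix a regrouping with $Z\le2nB^{-1/3}$ for every
$T$.

In new block $j$, the outputs with value at most $k$ form an initial segment
of length $k_j$. Those with label at most $k$ form an initial segment whose
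length is within $1$ of $k/N$. So at most $Z+N\le3nB^{-1/3}$ wires $w$
satisfy exactly one of $x_w\le k$ and $w\le k$. Summing this count over
$k\in[n]$ gives $\sum_w|x_w-w|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparse}}
The task resembles ellipsoid fitting \cite{SPW}, and as is usual for that
problem we perturb the identity matrix.

\begin{proof}
Index the terms by a set $I$, and rescale so that all defaults are $1$. It
suffices to find vectors $\psi_i$, $i\in I$, such that for each column, with
coefficients $u_i$, some PSD form takes the value $u_i$ at every $\psi_i$.
The row matrices are then nonnegative combinations of the $\psi_i\psi_i^T$.

Put $\delta=1/(16\kappa^2)$. By the restricted isometry property of random
matrices \cite{BDDW}, there are vectors $g_i$ of dimension
$O(\delta^{-2}\nu\log n)$ such that the Gram matrix of any $\nu+1$ or fewer
of them is within $\delta$ of the identity in operator norm. Identify $I$
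with a set of edges of a simple $\kappa$-regular bipartite graph on $2n$
vertices, and put $h_i=(e_a+e_b)/\sqrt2$ for the edge $i=\{a,b\}$. The matrix
with columns $h_i$ has norm at most $\sqrt\kappa$. Let $\psi_i=(g_i,h_i)$.

Fix a column and let $T=\{i:u_i\ne1\}$. Let $c_i\in\bR^T$ be the coefficient
vector of the orthogonal projection of $g_i$ onto the span of the $g_j$,
$j\in T$. Then $c_i=e_i$ for $i\in T$, and
$\|c_i\|\le\delta/(1-\delta)\le2\delta$ for $i\notin T$. The vector
$f_i=h_i-\sum_{j\in T}c_{ij}h_j$ vanishes for $i\in T$, and is within
$\eta=2\delta\sqrt\kappa\le1$ of $h_i$ otherwise. The pair $(c_i,f_i)$ is the
image of $\psi_i$ under a linear map that does not depend on $i$.

For $\theta\in[-1/\kappa,1/\kappa]^{I\setminus T}$, let $X(\theta)$ be the
identity plus the adjacency matrix with weight $\theta_i$ on each edge
$i\in I\setminus T$. Its eigenvalues lie in $[0,2]$, so
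\[
f_i^TX(\theta)f_i+\sum_{j\in T}u_jc_{ij}^2
\]
is the value of a PSD form at $\psi_i$. For $i\in T$ it equals $u_i$. For
$i\notin T$ we have $h_i^TX(\theta)h_i=1+\theta_i$, so it equals
$1+\theta_i+\rho_i(\theta)$, where $\rho_i$ is continuous and
\[
|\rho_i(\theta)|\le2(2\eta+\eta^2)+4\kappa\delta^2
\le\tfrac34\kappa^{-3/2}+\tfrac1{64}\kappa^{-3}\le1/\kappa .
\]
By Brouwer's theorem, $\theta\mapsto-\rho(\theta)$ has a fixed point. At that
point the value is $1=u_i$ for every $i\notin T$.
\end{proof}

\section{Factorizing the Threshold Matrix}\label{app:threshold}

We now prove Proposition~\ref{prop:threshold}. An entry of $T_m$ can be
written as
\begin{equation}\label{eqn:weighted}
\sum_a\phi_t(x_a,y_a)=\sum_a|x_a-t|\,d_a^2,\qquad
d_a=y_a-\mathbf{1}[x_a\le t].
\end{equation}
The weight $|x_a-t|$ is the squared $L^2$ distance between the indicator
functions of $[0,x_a]$ and $[0,t]$. This gives a split factorization in which
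each coordinate $a$ uses $m$ shared dimensions of its own. To get from $m^2$
down to $m^{1+o(1)}$, we let different coordinates use the same dimensions at
different thresholds, following the induced matchings of a
Ruzsa--Szemer\'edi graph. This creates unwanted cross terms, which we cancel
exactly at the next coarser scale.

\subsection{Preliminaries}

A labeling $\lambda$ of a set $E\subseteq\bI_R^2$ is \emph{induced} if,
whenever two distinct pairs $(u,\tau),(u',\tau')\in E$ have the same label,
neither $(u,\tau')$ nor $(u',\tau)$ lies in $E$. This forces $u\ne u'$ and
$\tau\ne\tau'$, so each label is used at most $R$ times. An injective
labeling is induced.

The following lemma is a variant of the geometric construction of Alon,
Moitra and Sudakov \cite{AMS}, which builds on work of Fox and Loh. We
include a proof to obtain the parameters we need.

\begin{lemma}\label{lem:rs}
Let $q\ge2$, $J\ge1$ and $r\ge N:=Jq^5$ be integers, and put $R=q^r$ and
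$C=16e^4$. There are sets $E_1,\dotsc,E_N\subseteq\bI_R^2$, each having an
induced labeling with at most $C^rR$ labels, such that any $J$ pairs lie in a
common set.
\end{lemma}

\begin{proof}
Identify $\bI_R$ with $\bI_q^r$. Let $E$ consist of the pairs with
$|\ip{u}{\tau}-r(q-1)^2/4|\le r$. By Hoeffding's inequality, $E$ misses at
most a fraction $2e^{-2r/q^4}$ of all pairs.

The number of integer vectors $w$ with $\|w\|^2\le4r$ is at most
$e^{4r}(\sum_{k\in\mathbb{Z}}e^{-k^2})^r\le(2e^4)^r$. So we can color
$\bI_q^r$ greedily with at most $(2e^4)^r$ colors such that distinct points
of one color have squared distance more than $4r$. Label $(u,\tau)$ by
$u+\tau$, $\|u\|^2$ and the color of $u$. This uses at most
$(2q)^r\cdot rq^2\cdot(2e^4)^r\le C^rR$ labels. If distinct pairs $(u,\tau)$
and $(u',\tau')$ of $E$ have the same label, then $w=u-u'=\tau'-\tau$ is
nonzero, and $\|u\|=\|u'\|$ gives
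\[
\ip{u}{\tau'}-\ip{u}{\tau}=\ip{u}{w}=\|w\|^2/2>2r.
\]
Thus $(u,\tau')\notin E$, and by symmetry $(u',\tau)\notin E$.

Obtain $E_1,\dotsc,E_N$ from $E$ by permuting rows and columns independently
and uniformly at random. The probability that some pair is missing from at
least $q^5$ of them is at most
\[
R^2\,2^N\bigl(2e^{-2r/q^4}\bigr)^{q^5}\le(2qe^{-q})^{2r}<1.
\]
If no pair is, then any $J$ pairs rule out fewer than $N$ of the sets.
\end{proof}

We next record a Haar decomposition of the weight, as in the
L\'evy--Ciesielski construction of the Brownian bridge. For
$x,t\in[0,\sigma]$ put
\[
K_\sigma(x,t)=|x-t|-(x-t)^2/\sigma .
\]
This is the squared distance in $L^2[0,\sigma]$ between the indicators of
$[0,x]$ and $[0,t]$ after their means are subtracted. Divide $[0,R\sigma)$
into the \emph{cells} $[\tau\sigma,(\tau+1)\sigma)$, $\tau\in\bI_R$. Let
$\mathcal{G}\subseteq L^2[0,R\sigma]$ be the space of functions that have
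mean zero and are constant on each cell, and let $g(t)$ be the orthogonal
projection of the indicator of $[0,t]$ onto $\mathcal{G}$. Then $g(0)=0$ and
$\|g(t)\|^2\le K_{R\sigma}(t,0)\le R\sigma/4$. The space of all mean-zero
functions is the orthogonal sum of $\mathcal{G}$ and the spaces of mean-zero
functions on the single cells. For $x=\xi\sigma+\bar x$ and
$t=\tau\sigma+\bar t$ with $0\le\bar x,\bar t<\sigma$, it follows that
\begin{equation}\label{eqn:haar}
K_{R\sigma}(x,t)=\|g(t)-g(x)\|^2+
\begin{cases}
K_\sigma(\bar x,\bar t)&\text{if }\xi=\tau,\\
K_\sigma(\bar x,0)+K_\sigma(0,\bar t)&\text{otherwise.}
\end{cases}
\end{equation}
A \emph{test function} is a continuous $f:[0,R\sigma]\to[0,1]$ that is affine
on each cell and vanishes at $0$ and $R\sigma$. Its derivative lies in
$\mathcal{G}$, and
\begin{equation}\label{eqn:test}
f(t)=\ip{f'}{g(t)},\qquad\|f'\|^2\le R/\sigma .
\end{equation}

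\subsection{Construction and Proof}

Take parameters as in Lemma~\ref{lem:rs}, and note that $R\ge2^{32J}$. Fix
one of the sets $E$ given by that lemma, with its labeling $\lambda$, and put
$\varepsilon=R^{-12}$.

At \emph{level} $i$, coordinates are indexed by $a\in\bI_R^i$, and values and
thresholds lie in $\bI_{R^i}$. A real vector $d=(d_a)$ is \emph{admissible}
for $t$ if $d_a=0$ unless $(a_j,t_j)\in E$ for all $j\le i$. Here
$t_1,\dotsc,t_i$ are the base-$R$ digits of $t$, most significant first. We
work with vectors $z=(z_a)$ that have one block $z_a\in\bR^{20^i}$ for each
coordinate. Given values $x=(x_a)$, a function of $z$ is \emph{local} if it
depends only on the blocks $z_a$ with $x_a\ne0$.

\begin{lemma}\label{lem:induction}
For each level $0\le i\le J$ there are Euclidean spaces $H_1,\dotsc,H_i$ of
dimension at most $20^iC^{ri}R^{i+15}$ and, for each threshold $t$, a vector
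$\Omega_i(t)\in\bR^{20^i}$ of norm $2^i$ and linear maps $U_{j,t}$ sending
$d$ into $H_j$, with the following property. For all values $x$ there is a
form
\[
Q(z,h)=\sum_{j=1}^i\|h_j-V_jz\|^2+W(z),\qquad h_j\in H_j,
\]
with local linear maps $V_j$ and a local PSD form $W$, and there is a local
quadratic form $D$, such that:
\begin{enumerate}
\item[(a)] $Q(z,h)=\sum_aK_{R^i}(x_a,t)\,d_a^2$ at every \emph{feature
point}, that is, whenever $z_a=d_a\Omega_i(t)$ and $h_j=U_{j,t}d$ with $d$
admissible for $t$;
\item[(b)] $Q(z,0)=\sum_aK_{R^i}(x_a,0)\,d_a^2+D(z)$ for the same $z$;
\item[(c)] $\|D\|\le\varepsilon R^i$ and
$\|V_j\|^2\le R^{\max(j,\,i-14)}$.
\end{enumerate}
\end{lemma}

Part (a) is what we need. Part (b) controls the contribution of a cell when
the threshold lies in another cell.

\begin{proof}
At level $0$ take $\Omega_0=1$ and $Q=D=0$. Assume the lemma at level $i<J$,
write $\bar H_j$ and $\bar U_{j,\bar t}$ for its spaces and maps, and put
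$\sigma=R^i$. At level $i+1$ write $a=(u,\bar a)$ with $u\in\bI_R$,
$t=\tau\sigma+\bar t$ with $\bar t\in\bI_\sigma$, and
$\bar x_a=x_a\bmod\sigma$. Let $d_u$ be the part of $d$ with first digit $u$.
If $d$ is admissible for $t$, then each $d_u$ is admissible for $\bar t$, and
$d_u=0$ unless $(u,\tau)\in E$. We construct $Q$ as a sum $Q_1+Q_2$.

\paragraph{The Vector $\Omega_{i+1}$.}
Give each cell $\tau$ one of four \emph{tags} $c(\tau)$. Cells $0$ and $R-1$
each have a tag of their own, and the other cells are tagged by parity. For
$k=1,2,3$, let $\gamma_k$ be the test function with
$\gamma_k(\tau\sigma)=(\tau/R)^k$ for $\tau\in\bI_R$. Put $\gamma_0=1$,
$\gamma_4=(3-\gamma_1^2-\gamma_2^2-\gamma_3^2)^{1/2}$, and
\[
\Omega_{i+1}(t)=\Omega_i(\bar t)\otimes e_{c(\tau)}\otimes
(\gamma_0(t),\dotsc,\gamma_4(t)).
\]
This vector has dimension $20^{i+1}$ and norm $2^{i+1}$. We split $z$ along
the last factor as $(z^0,\dotsc,z^4)$, and split each $z^k_a$ by tag into
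blocks $z^k_{a,c}\in\bR^{20^i}$. At a feature point, $z^k=\gamma_k(t)z^0$,
$z^0_{a,c(\tau)}=d_a\Omega_i(\bar t)$, and the blocks with other tags vanish.

\paragraph{Superimposing the Cells.}
For $(u,\xi)\in E$, let $X^{u\xi}$ be the set of coordinates $a=(u,\bar a)$
such that $x_a$ is nonzero and lies in cell $\xi$. Define values $x^{u\xi}$
and a vector $z^{u\xi}$ at level $i$ by
\[
x^{u\xi}_{\bar a}=\bar x_a,\qquad z^{u\xi}_{\bar a}=z^0_{a,c(\xi)}
\qquad\text{for }a=(u,\bar a)\in X^{u\xi},
\]
with zeros elsewhere. Call the blocks of $z^0$ that appear here \emph{used}.
Different pairs $(u,\xi)$ use disjoint sets of blocks. The induction
hypothesis for $x^{u\xi}$ supplies $Q^{u\xi}$, $V_j^{u\xi}$, $W^{u\xi}$ and
$D^{u\xi}$.

Let $\lambda_j=\lambda$ for $j\le i-14$, and let $\lambda_j$ be an injective
labeling of $E$ for $i-14<j\le i$. For $j\le i$, let $H_j$ be a direct sum of
copies of $\bar H_j$, one for each label of $\lambda_j$, and set
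\[
U_{j,t}d=\sum_{u:\,(u,\tau)\in E}e_{\lambda_j(u,\tau)}\otimes
\bar U_{j,\bar t}\,d_u,\qquad
V_jz=\sum_{(u,\xi)\in E}e_{\lambda_j(u,\xi)}\otimes V_j^{u\xi}z^{u\xi}.
\]
With sums over $(u,\xi)$ ranging over $E$, define
\begin{align*}
Q_1(z,h)&=\sum_{j\le i}\|h_j-V_jz\|^2+\sum_{(u,\xi)}W^{u\xi}(z^{u\xi})
+4^{-i}\sum_{(a,c)\text{ unused}}K_\sigma(\bar x_a,0)\,\|z^0_{a,c}\|^2,\\
F(z^0)&=\sum_{(u,\xi)}D^{u\xi}(z^{u\xi})
+\sum_{j\le i}\Bigl(\|V_jz\|^2-\sum_{(u,\xi)}\|V_j^{u\xi}z^{u\xi}\|^2\Bigr).
\end{align*}
The maps $V_j$, the last two sums in $Q_1$, and $F$ are local.

For $j>i-14$, the bracket in $F$ vanishes and $\|V_j\|^2\le R^j$. For
$j\le i-14$, each label is used at most $R$ times, so
$\|V_j\|^2\le R\cdot R^{i-14}$. These are the bounds that (c) requires for
$j\le i$. In the second case the bracket is a difference of two PSD forms of
norm at most $R^{i-13}$. Hence
\begin{equation}\label{eqn:Fnorm}
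\|F\|\le\varepsilon\sigma+JR^{i-13}\le2\varepsilon\sigma .
\end{equation}

Now let $(z,h)$ be a feature point. If $c(\xi)\ne c(\tau)$, then
$z^{u\xi}=0$. Otherwise $z^{u\xi}$ agrees with $d_u\otimes\Omega_i(\bar t)$
wherever $x^{u\xi}$ is nonzero, so by locality the induction hypothesis
applies to it. The term $K_\sigma(\bar x_a,0)d_a^2$ is supplied by (b) if the
block $(a,c(\tau))$ is used, and by the last sum in $Q_1$ if it is not. Thus
\begin{equation}\label{eqn:Q1off}
Q_1(z,0)=\sum_aK_\sigma(\bar x_a,0)\,d_a^2+F(z^0).
\end{equation}
Since $\lambda_j$ is induced, the summands of $U_{j,t}d$ have distinct
labels. Moreover,
\begin{equation}\label{eqn:induced}
z^{u'\xi}=0\quad\text{whenever $(u',\xi)\ne(u,\tau)$ are pairs of $E$ with
the same label,}
\end{equation}
because then $(u',\tau)\notin E$ and $d_{u'}=0$. Expanding the squares, we
obtain
\[
Q_1(z,h)-Q_1(z,0)=\sum_{u:\,(u,\tau)\in E}
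\Bigl(Q^{u\tau}\bigl(z^{u\tau},(\bar U_{j,\bar t}\,d_u)_j\bigr)
-Q^{u\tau}(z^{u\tau},0)\Bigr).
\]
By (a) and (b), the summand for $u$ equals
\[
\sum_{\bar a}\bigl(K_\sigma(x^{u\tau}_{\bar a},\bar t)
-K_\sigma(x^{u\tau}_{\bar a},0)\bigr)d_{(u,\bar a)}^2-D^{u\tau}(z^{u\tau}).
\]
For a cell $\theta$, let $\Pi_\theta$ be the coordinate projection of $z^0$
onto the blocks used by the pairs $(u,\xi)$ with $\xi\ne\theta$ and
$c(\xi)=c(\theta)$. By \eqref{eqn:induced}, every cross term of $F$ that
involves some $z^{u\tau}$ vanishes. Therefore
$F(z^0)-\sum_uD^{u\tau}(z^{u\tau})=F(\Pi_\tau z^0)$. Together with
\eqref{eqn:haar} and \eqref{eqn:Q1off}, this gives
\begin{equation}\label{eqn:Q1on}
Q_1(z,h)=\sum_a\bigl(K_{R\sigma}(x_a,t)-\|g(t)-g(x_a)\|^2\bigr)d_a^2
+F(\Pi_\tau z^0).
\end{equation}
The form $Q_2$ has to supply the missing term and cancel the error
$F(\Pi_\tau z^0)$. By the choice of tags, $\Pi_0=\Pi_{R-1}=0$. For other
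$\theta$, the projection $\Pi_\theta$ keeps only blocks whose cell $\xi$
satisfies $1\le\xi\le R-2$ and $|\xi-\theta|\ge2$.

\paragraph{The Coarse Scale.}
Let $H_{i+1}$ be the tensor product of the space of $z^0$ with $\mathcal{G}$,
and put
\[
(U_{i+1,t}d)_a=2^{-i}d_a\,\Omega_i(\bar t)\otimes e_{c(\tau)}\otimes g(t),
\qquad (V'z)_a=2^{-i}z^0_a\otimes g(x_a),\qquad b=h_{i+1}-V'z.
\]
The map $V'$ is local and has norm at most $\sqrt{R\sigma}/2$. For a test
function $f$, let $b[f]$ be $2^i$ times the contraction of $b$ with $f'$ in
the factor $\mathcal{G}$. This is a vector in the space of $z^0$, and
$\|b[f]\|\le2^i\sqrt{R/\sigma}\,\|b\|$ by \eqref{eqn:test}. At a feature
point,
\begin{equation}\label{eqn:b}
\|b\|^2=\sum_a\|g(t)-g(x_a)\|^2d_a^2,\qquad
b[f]_a=\bigl(f(t)-f(x_a)\bigr)z^0_a .
\end{equation}
If $h$ is replaced by $0$, then \eqref{eqn:b} holds with $g(t)$ and $f(t)$
replaced by $0$.

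Define a local linear function $p=(p^1,p^2,p^3)$ of $z$ by
$p^k_a=z^k_a-\gamma_k(x_a)z^0_a$ if $x_a\ne0$, and $p^k_a=0$ otherwise. We
have $\|p\|\le2\|z\|$. At a feature point, $p^k_a=b[\gamma_k]_a$ whenever
$x_a\ne0$.

For $1\le\theta\le R-2$, we now recover $\Pi_\theta z^0$ once from $b$ and
once from $p$. Let $f_\theta$ be the test function that equals $1$ at
$\theta\sigma$ and $(\theta+1)\sigma$ and $0$ at all other multiples of
$\sigma$. It vanishes on every other cell with the tag $c(\theta)$, and
$\Pi_\theta z^0=0$ at a feature point unless $c(\tau)=c(\theta)$. So
\eqref{eqn:b} gives
\begin{equation}\label{eqn:select}
\Pi_\theta b[f_\theta]=\mathbf{1}[\tau=\theta]\,\Pi_\theta z^0
\quad\text{at a feature point},\qquad
\Pi_\theta b[f_\theta]=0\quad\text{if }h=0.
\end{equation}
Next, consider a block $(a,c)$ kept by $\Pi_\theta$, with $x_a$ in cell
$\xi$. Let $\sum_{k=0}^3\mu_k\zeta^k$ be the polynomial that equals $1$ at
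$\theta/R$ and $(\theta+1)/R$ and $0$ at $\xi/R$ and $(\xi+1)/R$. These four
points lie in $[0,1)$ and are at least $1/R$ apart, so Lagrange's formula
gives $\sum_k|\mu_k|\le16R^3$. The function $\sum_{k=0}^3\mu_k\gamma_k$
equals $1$ on cell $\theta$ and $0$ on cell $\xi$. Put
$(P_\theta p)_{a,c}=\sum_{k=1}^3\mu_kp^k_{a,c}$ on the kept blocks, and zero
on the others. Then $\|P_\theta\|\le16R^3$, and
\begin{equation}\label{eqn:interpolate}
P_\theta p=\Pi_\theta z^0\quad\text{at a feature point with }\tau=\theta .
\end{equation}

\paragraph{Cancelling the Error.}
Write $F(\cdot,\cdot)$ for the symmetric bilinear form of $F$, and define
\[
Q_2(z,h)=\|b\|^2+\varepsilon\sigma\sum_{k=1}^3\ip{p^k}{p^k-b[\gamma_k]}
-\sum_{\theta=1}^{R-2}F\bigl(\Pi_\theta b[f_\theta],P_\theta p\bigr).
\]
At a feature point the middle sum vanishes, and the last sum equals
$F(\Pi_\tau z^0)$ by \eqref{eqn:select} and \eqref{eqn:interpolate}. With
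\eqref{eqn:Q1on} and \eqref{eqn:b}, this proves (a) for $Q=Q_1+Q_2$.

If $h$ is replaced by $0$, the last sum vanishes, and
$p^k_a-b[\gamma_k]_a=z^k_a$ whenever $x_a\ne0$. By \eqref{eqn:haar} we have
$K_{R\sigma}(x_a,0)=\|g(x_a)\|^2+K_\sigma(\bar x_a,0)$. So
\eqref{eqn:Q1off} gives (b) with the local form
\[
D(z)=F(z^0)+\varepsilon\sigma\sum_{k=1}^3\ip{p^k}{z^k},\qquad
\|D\|\le4\varepsilon\sigma\le\varepsilon R^{i+1}.
\]

It remains to bring $Q_2$ into the required shape. For arbitrary $(z,h)$,
\[
Q_2=\|b\|^2-2\ip{b}{Yp}+\varepsilon\sigma\|p\|^2
\]
with a linear map $Y$. By \eqref{eqn:Fnorm} and $2^i\le R$,
\[
2\|Y\|\le2^i\sqrt{R/\sigma}\,
\bigl(\sqrt3\,\varepsilon\sigma+R\cdot2\varepsilon\sigma\cdot16R^3\bigr)
\le34R^{11/2}\varepsilon\sqrt\sigma .
\]
Hence $\|Y\|^2\le(289/R)\,\varepsilon\sigma\le\varepsilon\sigma$. Put
$V_{i+1}z=V'z+Yp$. Then
\[
Q_2=\|h_{i+1}-V_{i+1}z\|^2+\bigl(\varepsilon\sigma\|p\|^2-\|Yp\|^2\bigr),
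\]
and the bracket is a local PSD form in $z$. The map $V_{i+1}$ is local, and
$\|V_{i+1}\|\le\sqrt{R\sigma}/2+2\sqrt{\varepsilon\sigma}\le\sqrt{R\sigma}$.
This completes (c).

\paragraph{Dimensions.}
The space $H_j$ is created at level $j$ with dimension at most
$20^jR^{j+1}$. Its dimension is multiplied by at most $R^2$ in each of the
next $14$ steps, and by at most $C^rR$ in each later step. At level $i$ it is
therefore at most $20^iC^{ri}R^{i+15}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Given $q$ and $J$, put $r=\lceil\log m/(J\log q)\rceil$, so that
$m\le R^J\le q^Jm$. For both choices of parameters below, $r\ge N=Jq^5$ once
$m$ is large, which we may assume. Identify the $m$ coordinates with elements
of $\bI_R^J$. On the other elements we set $x_a=d_a=0$ and omit the blocks
$z_a$.

For each $a$ and $t$, Lemma~\ref{lem:rs} lets us choose a set among
$E_1,\dotsc,E_N$ that contains all $J$ pairs $(a_j,t_j)$. For fixed $t$,
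these choices split any $d\in\bR^m$ linearly into $N$ vectors with disjoint
supports, each admissible with respect to its own set. Apply
Lemma~\ref{lem:induction}(a) at level $J$ to each of them, and take the
direct sum. Append the entries $d_a$ and $td_a$ to $z$, so that the missing
term $\sum_a(x_ad_a-td_a)^2/R^J$ is a PSD form in $z$. We obtain linear maps
$\Lambda_t$ and $U_t$ that do not depend on $x$, and a linear map $V_x$ and a
PSD form $W_x$ that do not depend on $t$, such that
\[
\|U_td-V_x\Lambda_td\|^2+W_x(\Lambda_td)=\sum_a|x_a-t|\,d_a^2
\qquad\text{for all }d\in\bR^m,\ t\in\bI_m .
\]

Now take $d=y-\chi_{x,t}$ as in \eqref{eqn:weighted}, where $\chi_{x,t}$ is
the indicator vector of $\{a:x_a\le t\}$. Assign to the row $(y,t)$ the
vectors $z=(\Lambda_ty,e_t)$ and $h=U_ty$, with $e_t\in\bR^{\bI_m}$. For
fixed $x$, the vectors $\Lambda_t\chi_{x,t}$ and $U_t\chi_{x,t}$ are the
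images of $e_t$ under linear maps. So $\Lambda_td$ and $h-U_td$ are linear
functions of $z$, and we have a split factorization of $T_m$ of type
$(\ell,s)$ with
\[
\ell\le(20^JN+3)\,m,\qquad
s\le20^JNJ\,(q^Jm)^{1+15/J+\log C/\log q}.
\]
For (i), take $J=\lfloor\frac1{20}\log\log m\rfloor$ and
$q=\lfloor(\log m)^{1/25}\rfloor$. Then
$20^JN\le J(\log m)^{0.42}=O(\sqrt{\log m})$ and
$q^J=2^{O((\log\log m)^2)}$, and the exponent is $1+O(1/\log\log m)$. For
(ii), take constants $J$ and $q$ with $15/J+\log C/\log q\le\epsilon$.
\end{proof}

\end{document}
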